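# Empirical Estimates in Nonconvex Stochastic Optimization: Dimension-Free Rates from Quadratic Minorants of Small Trace

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonconvex stochastic program, the sample size that makes the empirical optimal value reliable grows in general with the number of decision variables. We show that this number can be replaced by a measure of nonconvexity.

Let the feasible set be compact and convex with bounded diameter, and let the $N$ observations be independent. Suppose that, at every point and for every $\delta\in(0,1]$, the random cost has a global quadratic minorant with mean gap at most $\delta$ at that point, whose concave quadratic part has mean trace at most $\tau\delta^{1-p}$, where $p,\tau\ge1$. Suppose also that the costs and the slopes of the minorants are dominated by a variable with a bounded moment of order $\alpha>1$. Then the mean error of the empirical optimal value is $O((\tau/N)^{1/(p+q)})$, where $q=\alpha/(\alpha-1)$, with an extra factor $\log N$ if $p=1$. No dimension enters. A computationally expensive rule gives solutions of the same accuracy. Apart from the logarithm, no method is better in the worst case.

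In particular, a smooth increasing nonconvex function of bounded convex Lipschitz costs has the rate $N^{-1/2}\log N$. The bound for optimal values extends to composite objectives that increase strictly in the inner expectation, and to scalarized multiobjective problems with positive weights.

**Key words**

Stochastic programming, empirical estimates, convergence rate, nonconvex costs, quadratic minorants, heavy tails, minimax bounds, composite functionals, multiobjective problems

## 1 Introduction

Let $\xi$ be an $s$-dimensional random vector with distribution function $F$. Let $X\subset R^n$ be a nonempty compact convex set and $g_0$ a real function on $X\times R^s$. We consider the one-stage problem:

Find
$$\varphi(F)=\min\{\mathsf E_F\,g_0(x,\xi)\mid x\in X\}.\tag{1}$$

When only an independent sample $\xi^1,\dots,\xi^N$ is available, its empirical distribution function $F^N$ leads to the problem:

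Find
$$\varphi(F^N)=\min\{\mathsf E_{F^N}\,g_0(x,\xi)\mid x\in X\}.\tag{2}$$

Kaňková [11] asks how fast (2) approaches (1) under heavy tails, and whether the answer carries over to risk functionals, recourse and several objectives; see also [12]. She states rates $N^{-\beta}$ with $\beta<1/2$ for exponential tails and $\beta<1/2-1/\alpha$ for Pareto tails of index $\alpha>2$. Her argument involves neither convexity nor $n$, because it rests on a stability bound in terms of the marginal distributions. That bound needs a restriction on dependence. Indeed, the uniform laws on $\{(0,0),(1,1)\}$ and on $\{(0,1),(1,0)\}$ have equal marginals but give different means to $|z_1-z_2|$. So it remains to determine which nonconvex problems have rates independent of the dimensions.

For general Lipschitz costs, covering $X$ shows that about $n\varepsilon^{-2}$ observations give accuracy $\varepsilon$ [18]. Uniform convergence also underlies the results for nonlinear functionals in [5], [14]. Dimension-free bounds are known for convex problems, both for values [9] and for solutions [15], [16], [17]. They are also known under hidden convexity [7] and, by the contraction principle [13], for Lipschitz functions of a linear form. For weakly convex costs, the dimension-free results of [4] concern stationary points. Uniform convergence cannot give a dimension-free theory that includes the convex case, since it already fails there [8], [17].

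We assume that the cost is supported from below by quadratic functions,
$$g_0(x,z)\ge g_0(y,z)+\langle v,x-y\rangle-\langle A(x-y),x-y\rangle\qquad\text{for all }x\in X,$$
where the vector $v$ and the positive semidefinite matrix $A$ may vary arbitrarily with $y$ and $z$. If $g_0$, $v$ and the diameter of $X$ are bounded and $A$ has mean trace at most $\tau\ge 1$, we prove that the mean error of (2) is $O(\sqrt{\tau/N}\log N)$. Thus the trace takes the place of $n$. Convex costs have $A=0$, and weakly convex costs have $\tau$ of order $n$. A smooth increasing function of a convex Lipschitz cost has bounded $\tau$.

Theorems 1–3 treat a whole scale of such conditions together with heavy tails, and give the exact worst-case exponent in every case. Norms are Euclidean. "Dimension-free" means that $n$ and $s$ can enter only through the diameter, the moment bound and $\tau$.

The main step is Proposition 1, which covers $X$ by a dimension-free number of cells on which the problem behaves like a convex one. Several ideas around it are borrowed:

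- Enumeration over a *fixed* subspace of negative curvature is classical in global optimization [19]. Here there is no fixed subspace.
- Counting the few corrections made by an iterative method follows [1].
- Bounding the variance of a nonnegative linearization error by its mean is used for convex problems in [3].
- The lower bound uses Feldman's convex functions indexed by a code [8].

## 2 Some Definitions and Auxiliary Assertions

### 2.1 Quadratic Minorants

We normalize $\operatorname{diam}X\le1$ and write $A[u]=\langle Au,u\rangle$. We put $Pf=\mathsf E_Ff(\xi)$ and $P_Nf=\mathsf E_{F^N}f(\xi)$. The symbol $\mathsf E$ denotes expectation over the sample and any auxiliary randomization.

**Definition.** Let $p,\tau\ge1$ and let $L>0$ be a Borel function on $R^s$. A function $f(x,z)$, continuous in $x$ and Borel in $z$, belongs to the class $\mathcal Q(p,\tau,L)$ with respect to $F$ if $|f(x,z)|\le L(z)$ and the following holds. For every $\delta\in(0,1]$ there are Borel maps $v(y,z)\in R^n$, $A(y,z)\succeq0$ and $r(y,z)\ge0$ such that, for all $x,y\in X$ and all $z$,
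$$f(x,z)\ge f(y,z)+\langle v(y,z),x-y\rangle-A(y,z)[x-y]-r(y,z),\tag{3}$$
$$|v(y,z)|\le L(z),\qquad P\operatorname{tr}A(y,\cdot)\le\tau\delta^{1-p},\qquad Pr(y,\cdot)\le\delta .$$

For example, let (3) hold with $r=0$, $|f|,|v|\le L$ and $(\operatorname{tr}A^p)^{1/p}\le L$, where $PL\le1$. Delete the eigenvalues below $L\delta$ and put $r=L\delta$. This shows that $f\in\mathcal Q(p,1,L)$.

**Remark.** It is essential that (3) holds for all $x$. Let $X$ be the ball of radius $1/2$. Let $\chi$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1/9,\infty)$. For independent fair bits $\xi_j$, put
$$g_0(x,\xi)=-\sum_{j\le n}\xi_j\,\chi(|x-e_j/2|^2).$$
At every point, the negative part of the Hessian is bounded and has rank at most one. Nevertheless $\varphi(F)=-1/2$, while $\varphi(F^N)\to-1$ in probability as $n\to\infty$ for each fixed $N$.

For Section 4 we need a slightly more general problem. Let $g=(g_1,\dots,g_l)$, let $\gamma>0$, and let $\Gamma\subset[\gamma,1]^l$ be nonempty, compact and convex.

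Find
$$\varphi(F)=\min_{x\in X}\Phi(x),\qquad \Phi(x)=\max_{\lambda\in\Gamma}\langle\lambda,\mathsf E_Fg(x,\xi)\rangle .\tag{4}$$

Problem (1) is the case $l=1$, $\Gamma=\{1\}$. We put $\Delta(x)=\Phi(x)-\varphi(F)$ and let $\lambda(x)$ be a maximizer in (4). Constants $C,C_0,C_1$ depend only on $p,l,\gamma$. Finally,
$$\Lambda_N=1\ \text{ if }p>1,\qquad \Lambda_N=\log(eN)\ \text{ if }p=1.$$

*In the rest of Section 2, all $g_i$ belong to $\mathcal Q(p,\tau,1)$.*

### 2.2 Covering Assertions

**Lemma 1.** Let $a\in X$, $A\succeq0$ and $\rho>0$. There are sets $D_k(a,A)\subset X$, $k=0,1,\dots$, of at most $5^k$ points, with $D_0=\{a\}$, that have the following property. For every $x\in X$ there are $k\le\rho^{-2}$ and $a'\in D_k(a,A)$ such that
$$|a'-x|^2\le|a-x|^2-k\rho^2,\qquad A[x-a]\le4(k+1)\rho^2\operatorname{tr}A .$$

**Proof.** Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $A$, and put $\omega_{n+1}=0$. Let $\Pi_k$ be the projection onto the span of the first $\min(k,n)$ eigenvectors. For $k\ge1$, the unit sphere of this span has a $\frac12$-net of at most $5^k$ points $e$. Let $D_k$ consist of the projections onto $X$ of the points $a+\rho\sqrt k\,e$.

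Put $u=x-a$, and take the largest $k\ge0$ with $|\Pi_ku|^2\ge4k\rho^2$. If $k\ge1$, some net point has $\langle e,u\rangle\ge|\Pi_ku|/2\ge\rho\sqrt k$. This gives the first inequality.

By maximality, $|\Pi_ju|^2<4j\rho^2$ for $j>k$. For $j\le k$ we have $|\Pi_ju|^2\le|\Pi_{k+1}u|^2<4(k+1)\rho^2$. Hence
$$A[u]=\sum_{j=1}^n(\omega_j-\omega_{j+1})|\Pi_ju|^2\le4(k+1)\rho^2\sum_{j=1}^nj(\omega_j-\omega_{j+1}),$$
and the last sum is $\operatorname{tr}A$. □

Fix $\delta\in(0,1]$, and let $v_i,A_i,r_i$ be the maps of the Definition for $g_i$. Put $\theta=\tau\delta^{1-p}\ge1$ and
$$\bar v(y)=\sum_i\lambda_i(y)Pv_i(y,\cdot),\qquad B=\sum_i(A_i+v_iv_i^{T}),\qquad r=\sum_ir_i .$$
Then $|\bar v(y)|\le l$, $P\operatorname{tr}B(y,\cdot)\le2l\theta$ and $Pr(y,\cdot)\le l\delta$. To a finitely supported probability measure $\mu$ on $X$ we attach the cell
$$X_\mu=\Big\{x\in X:\ \int\langle\bar v(y),y-x\rangle\,\mu(dy)\le\delta,\quad\int PB(y,\cdot)[x-y]\,\mu(dy)\le20l\delta\Big\}.$$

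**Proposition 1.** There is a family $\mathcal M_\delta$ of at most $\exp(C\tau\delta^{-p})$ probability measures, each with at most $C/\delta$ atoms, whose cells cover $X$. Moreover, for $x\in X_\mu$ and every $i$,
$$P\Big(g_i(x,\cdot)-\int g_i(y,\cdot)\,\mu(dy)\Big)^2\le C(\Delta(x)+\delta).\tag{5}$$

**Proof.** Let $\rho^2=\delta/\theta$. For $a\in X$ put $X^a=\{x\in X:|x-a|\le\rho\}$. Take $T=\lceil4l^2/\delta\rceil$ and $\eta=\rho/(l\sqrt T)$. Starting from $y_1=a$, let $y_{t+1}$ be the projection of $y_t-\eta\bar v(y_t)$ onto $X^a$. For $x\in X^a$,
$$2\eta\langle\bar v(y_t),y_t-x\rangle\le|y_t-x|^2-|y_{t+1}-x|^2+\eta^2l^2 .$$
Let $\mu_a$ be the empirical measure of $y_1,\dots,y_T$. Summing over $t$, we see that the affine function
$$\ell_a(x)=\int\langle\bar v(y),y-x\rangle\,\mu_a(dy)$$
is at most $\rho l/\sqrt T\le\delta/2$ on $X^a$.

Fix one starting point in $X$. For each target $x\in X$ we define a walk from it. At the current point $a$ there are three cases.

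1. If $\ell_a(x)\ge\delta$, move to the projection $a'$ of $a$ onto the convex set $\{x'\in X:\ell_a(x')\ge\delta\}$. This set contains $x$ and misses $X^a$, so $|a'-x|^2\le|a-x|^2-\rho^2$. The move has cost $1$.
2. Otherwise apply Lemma 1 with $A=\int PB(y,\cdot)\,\mu_a(dy)$. If $k\ge1$, move to $a'$ at cost $k$.
3. If $k=0$, stop.

A move of cost $k$ reduces the squared distance to $x$ by at least $k\rho^2$. So the walk stops, with total cost at most $\rho^{-2}=\tau\delta^{-p}$. At its last point $a$ we have $\ell_a(x)<\delta$ and
$$\int PB(y,\cdot)[x-y]\,\mu_a(dy)\le2A[x-a]+4l\theta\rho^2\le20l\delta .$$
Thus $x\in X_{\mu_a}$.

From a given point there are at most $6^k$ possible moves of cost $k$, whatever the target. Hence there are at most $12^j$ walks of total cost $j$. The measures $\mu_a$ at the last points form the required family.

To prove (5), put
$$R_i(y,z)=g_i(x,z)-g_i(y,z)-\langle v_i(y,z),x-y\rangle .$$
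Then $|R_i|\le3$, and (3) gives
$$\sum_iR_i^-\le B[x-y]+r.\tag{6}$$
So $\int\sum_iPR_i^-\,d\mu\le21l\delta$. On the other hand,
$$\sum_i\lambda_i(y)PR_i=\langle\lambda(y),Pg(x,\cdot)\rangle-\Phi(y)+\langle\bar v(y),y-x\rangle\le\Delta(x)+\langle\bar v(y),y-x\rangle .$$
Integration yields $\gamma\int\sum_iPR_i^+\,d\mu\le\Delta(x)+22l\delta$. Since $(g_i(x,z)-g_i(y,z))^2\le6|R_i|+2B[x-y]$, Jensen's inequality gives (5). □

### 2.3 Empirical Estimates for Bounded Costs

In this subsection $\varepsilon=(\tau/N)^{1/(p+1)}$. Propositions 2–4 are trivial if $\varepsilon>1$, so their proofs assume $\varepsilon\le1$. For $\delta=\varepsilon$ we have $\theta=N\varepsilon^2$ and $\tau\delta^{-p}=N\varepsilon$. We first recall two standard inequalities.

**Lemma 2.** Let $f$ range over a finite family with $|f|\le2$, let $\sum_fe^{-\pi(f)}\le1$, and let $0<t\le1/4$. Then
$$\mathsf E\max_f\Big\{|(P-P_N)f|-tPf^2-\frac{\pi(f)+1}{tN}\Big\}\le0 .$$

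**Proof.** Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathsf E\exp(\pm tN(P-P_N)f)\le\exp(t^2NPf^2)$. Bound the exponential of $tN$ times the maximum by the sum over $f$ and both signs, and use Jensen's inequality. □

**Lemma 3** [2]. Let $Z=\sup_f(P-P_N)f$ over a countable family with $|f|\le b$ and $Pf^2\le\sigma^2$. For $t>0$, with probability at least $1-e^{-t}$,
$$Z\le2\mathsf EZ+\sigma\sqrt{2t/N}+3bt/N .$$

**Proposition 2.** There is $C_1$ such that, for every finite $S\subset X$, all weights with $\sum_{x\in S}e^{-\pi(x)}\le1$, and every $i$,
$$\mathsf E\max_{x\in S}\Big\{|(P-P_N)g_i(x,\cdot)|-\frac{\Delta(x)}{2l}-\frac{C_1\pi(x)}N\Big\}\le C\Lambda_N\varepsilon .$$

**Proof.** Put $\delta_j=2^j\varepsilon$ for $j=0,\dots,J$, where $1/2<\delta_J\le1$. For each $x\in S$ choose $\mu_j\in\mathcal M_{\delta_j}$ whose cell contains $x$. Put $G_j=\int g_i(y,\cdot)\,\mu_j(dy)$ and $G_{J+1}=0$. Then
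$$g_i(x,\cdot)=(g_i(x,\cdot)-G_0)+\sum_{j=0}^J(G_j-G_{j+1}).$$

By (5), there is $C_0\ge1$ such that the first term has second moment at most $C_0(\Delta(x)+\varepsilon)$ and the $j$-th difference has second moment at most $C_0(\Delta(x)+\delta_j)$. For $j=J$ this holds because $\delta_J>1/2$. As $x$ varies, the $j$-th difference ranges over at most $\exp(CN\varepsilon2^{-jp})$ functions.

Let $t=1/(6lC_0)$. Apply Lemma 2 to the first terms with parameter $t$ and weights $\pi$. Apply it to the $j$-th differences with parameter $t_j=t2^{-j(p+1)/2}$ and equal weights.

The coefficients of $\Delta(x)$ add up to at most $3tC_0=1/(2l)$. The coefficient of $\pi(x)/N$ is $C_1=1/t$. The remaining terms are at most
$$C\varepsilon+C\sum_{j=0}^J\Big(t_j\delta_j+\frac{\varepsilon2^{-jp}}{t_j}\Big)\le C\varepsilon\sum_{j=0}^J2^{-j(p-1)/2}\le C\Lambda_N\varepsilon .\qquad□$$

**Proposition 3.** There is a nonrandom map $\bar\lambda:X\to\Gamma$, taking finitely many values, such that
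$$\mathsf E\inf_{x\in X}\langle\bar\lambda(x),P_Ng(x,\cdot)\rangle\ge\varphi(F)-C\Lambda_N\varepsilon .$$

**Proof.** Take $\delta=\varepsilon$. For $\mu\in\mathcal M_\varepsilon$ and $x\in X_\mu$ define
$$\sigma_x(z)=\int\sum_i\lambda_i(y)\langle v_i(y,z),x-y\rangle\,\mu(dy),$$
$$\psi_x(z)=\sigma_x(z)-\min\Big\{3l,\ \int\big(B(y,z)[x-y]+r(y,z)\big)\,\mu(dy)\Big\}.$$
We have $\sigma_x^2\le l\int B[x-y]\,d\mu$. The definition of $X_\mu$ therefore gives
$$|\psi_x|\le4l,\qquad P\psi_x\ge-22l\varepsilon,\qquad P\psi_x^2\le C\varepsilon .\tag{7}$$

Assign to each $x$ one cell $X_\mu$ containing it, and put $\bar\lambda(x)=\int\lambda(y)\,\mu(dy)$. By (6) and $|R_i|\le3$,
$$\langle\bar\lambda(x),g(x,z)\rangle\ge\int\langle\lambda(y),g(y,z)\rangle\,\mu(dy)+\psi_x(z).$$
Let $S$ be the union of the supports of the measures in $\mathcal M_\varepsilon$, and put $Z_\mu=\sup_{x\in X_\mu}(P-P_N)\psi_x$. Applying $P_N$, we get for all $x$
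$$\langle\bar\lambda(x),P_Ng(x,\cdot)\rangle\ge\varphi(F)-\max_{y\in S}\Big\{\sum_i|(P-P_N)g_i(y,\cdot)|-\Delta(y)\Big\}-22l\varepsilon-\max_\mu Z_\mu .$$
Since $\log|S|\le CN\varepsilon$, Proposition 2 bounds the mean of the first maximum by $C\Lambda_N\varepsilon$.

It remains to treat $Z_\mu$. Put $B_\mu(z)=\int B(y,z)\,\mu(dy)$. The square root of the integral inside the minimum is $1$-Lipschitz in $x$ for the seminorm $B_\mu(z)[\,\cdot\,]^{1/2}$, and $u\mapsto\min\{3l,u^2\}$ is Lipschitz. Also $|\sigma_x-\sigma_{x'}|^2\le lB_\mu[x-x']$. Hence
$$|\psi_x(z)-\psi_{x'}(z)|^2\le CB_\mu(z)[x-x'].$$

Gaussian symmetrization gives $\mathsf EZ_\mu\le CN^{-1}\mathsf E\sup_x\sum_j\zeta_j\psi_x(\xi^j)$, with independent standard normal $\zeta_j$. Given the sample, the increments of this Gaussian process have variances no larger than those of $C\langle G,x\rangle$, where $G$ is centered normal with covariance $\sum_jB_\mu(\xi^j)$. By the Sudakov–Fernique inequality [13], the expected suprema are ordered in the same way. Therefore
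$$\mathsf EZ_\mu\le CN^{-1}\mathsf E|G|\le C\sqrt{\theta/N}=C\varepsilon .$$

By continuity in $x$, Lemma 3 applies to $Z_\mu$. Together with (7) and a union bound over the $\exp(CN\varepsilon)$ measures, it gives $\mathsf E\max_\mu Z_\mu\le C\varepsilon$. □

Minimizers of (2) can be poor even for convex costs [8], [17]. To estimate a solution we therefore minimize over a finite set built from part of the sample.

**Proposition 4.** For problem (1) there is a rule that uses $N$ observations, $X,g_0,p,\tau$ and the maps $v,A$, and returns $\hat x\in X$ with $\mathsf E\Delta(\hat x)\le C\Lambda_N\varepsilon$.

**Proof.** At the price of a constant we may use $5N$ observations. Take $\delta=\varepsilon$ and
$$\rho^2=\varepsilon/\theta,\qquad\kappa=20\theta,\qquad m=\lceil1/\varepsilon\rceil,\qquad K=\lceil\theta/\varepsilon\rceil .$$
Then $m\le K\le2N\varepsilon$ and $Km\le4N$.

Wherever $\operatorname{tr}A>m\theta$, replace $(A,r)$ by $(0,3)$. Inequality (3) still holds. Now $\operatorname{tr}A\le m\theta$ everywhere, and $Pr\le4\varepsilon$ by Markov's inequality.

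*The rule.* A round starts at a point $a$ and uses $m$ new observations $z_1,\dots,z_m$. Put $y_1=a$, and write $v_t,A_t,r_t$ for the values at $(y_t,z_t)$. Let $\chi_t=1$ if $\sum_{j<t}\chi_j\operatorname{tr}A_j\le2m\theta$, and $\chi_t=0$ otherwise. Let $y_{t+1}$ be the projection onto $X$ of
$$a-\frac1{2\kappa t}\sum_{j\le t}\chi_jv_j .$$
At the end of the round put
$$\bar a=\frac{a+y_{m+1}}2,\qquad\bar A=\frac1m\sum_t\chi_tA_t,$$
so that $\operatorname{tr}\bar A\le3\theta$. The next round may start at any point of any $D_k(\bar a,\bar A)$ with $k\le\rho^{-2}$. (Eigenvectors and nets are chosen measurably.)

Run $K$ rounds from a fixed point along all branches, with the same observations on every branch. Let $S$ consist of the iterates $y_1,\dots,y_m$ of all rounds and branches, counted with repetitions. On a branch with choices $k_1,\dots,k_K$, give each iterate the weight
$$\pi=\log(Km)+\sum_j(3k_j+1).$$
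Since $\sum_k5^ke^{-3k-1}<1$, we have $\sum_Se^{-\pi}\le1$. Using $N$ further observations, let $\hat x$ minimize $P_Ng_0(y,\cdot)+C_1\pi(y)/N$ over $S$.

*One round.* Let $x$ solve (1). Follow the branch that always chooses the $k$ and $a'$ supplied by Lemma 1 for $\bar a,\bar A$ and the target $x$. On this branch, $y_t$ and $\chi_t$ depend only on observations preceding $z_t$.

Put $f_t(y)=\chi_t\langle v_t,y\rangle+\kappa|y-a|^2$ and $Q_t=f_1+\dots+f_t$, with $Q_0=0$. The point $y_{t+1}$ minimizes $Q_t$ on $X$. Since $|y_t-a|\le1/(2\kappa)$, we have $|\nabla f_t(y_t)|\le2$. As in the usual analysis of following the leader [10], for $y\in X$,
$$Q_t(y)\ge\min_XQ_{t-1}+f_t(y_t)-2|y-y_t|+\kappa t|y-y_t|^2\ge\min_XQ_{t-1}+f_t(y_t)-\frac1{\kappa t}.$$
Minimize over $y$, sum over $t$, and use $Q_m(x)\ge\min_XQ_m+\kappa m|y_{m+1}-x|^2$. With the parallelogram identity we obtain
$$\frac1m\sum_t\big(\chi_t\langle v_t,y_t-x\rangle+\kappa|y_t-a|^2\big)\le2\kappa\big(|a-x|^2-|\bar a-x|^2-|a-\bar a|^2\big)+\frac{1+\log m}{\kappa m}.\tag{8}$$
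The last term is at most $C\Lambda_N\varepsilon$, because $\theta\ge\varepsilon^{1-p}$.

Write $x-y_t=(x-\bar a)+(\bar a-a)+(a-y_t)$. Lemma 1 gives
$$\frac1m\sum_t\chi_tA_t[x-y_t]\le36(k+1)\varepsilon+9\theta|a-\bar a|^2+\frac3m\sum_t\operatorname{tr}A_t\,|y_t-a|^2,\tag{9}$$
and also $2\kappa|\bar a-x|^2\ge2\kappa|a'-x|^2+40k\varepsilon$.

By (3), $g_0(y_t,z_t)-g_0(x,z_t)\le\langle v_t,y_t-x\rangle+A_t[x-y_t]+r_t$. Multiply by $\chi_t$, average over $t$ and take expectations. The conditional mean of $\operatorname{tr}A_t$ is at most $\theta$, so the last two terms of (9) are absorbed by the corresponding terms of (8). We get
$$\mathsf E\Big[\frac1m\sum_t\chi_t\Delta(y_t)+4k\varepsilon\Big]\le40\theta\,\mathsf E\big(|a-x|^2-|a'-x|^2\big)+C\Lambda_N\varepsilon .$$

*All rounds.* Averaging over the $K$ rounds and using $\theta/K\le\varepsilon$ gives
$$\mathsf E\,\frac1{Km}\sum\chi_t\Delta(y_t)\le C\Lambda_N\varepsilon,\qquad\mathsf E\sum_jk_j\le C\Lambda_NK .$$
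By Markov's inequality, the average of the $\chi_t$ in a round has conditional mean at least $1/2$, given the earlier rounds. Chebyshev's inequality for martingales then shows that their average over all rounds is below $1/4$ with probability at most $4/K\le4\varepsilon$. Since $0\le\Delta\le2$, the best iterate $y^*$ of our branch satisfies
$$\mathsf E\big[\Delta(y^*)+C_1\pi(y^*)/N\big]\le C\Lambda_N\varepsilon .$$

Finally, $S$ and $y^*$ are independent of the last $N$ observations. Proposition 2 and the definition of $\hat x$ yield
$$\tfrac12\mathsf E\Delta(\hat x)\le\mathsf E\Big[P_Ng_0(\hat x,\cdot)+\frac{C_1\pi(\hat x)}N\Big]-\varphi(F)+C\Lambda_N\varepsilon\le\mathsf E\Big[\Delta(y^*)+\frac{C_1\pi(y^*)}N\Big]+C\Lambda_N\varepsilon .\qquad□$$

## 3 Main Results

Let $p,\tau\ge1$ and $1<\alpha\le\infty$. Put $q=\alpha/(\alpha-1)$, with $q=1$ for $\alpha=\infty$. We use the following assumptions.

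- **A.1** $X$ is nonempty, compact and convex, $\operatorname{diam}X\le1$, and every cost function belongs to $\mathcal Q(p,\tau,L)$ with respect to $F$.
- **A.2** $\|L(\xi)\|_\alpha\le1$, where $\|\cdot\|_\alpha$ is the $\mathcal L_\alpha$ norm.
- **A.3** $\xi^1,\dots,\xi^N$ are independent with distribution function $F$, and $N\ge\tau$.

Other bounds on the diameter and the moment reduce to these by scaling. We put
$$\varepsilon_N=(\tau/N)^{1/(p+q)} .$$

### 3.1 Convergence Rate

**Theorem 1.** Let A.1, A.2 and A.3 hold. Then problem (4), and in particular problem (1), satisfies
$$\mathsf E\,|\varphi(F^N)-\varphi(F)|\le C\Lambda_N\varepsilon_N,$$
where $C$ depends only on $p,l,\gamma$.

**Proof.** Write $\varepsilon=\varepsilon_N$ and put
$$H=\varepsilon^{1-q},\qquad N_0=N/H=\tau\varepsilon^{-p-1}\ge\varepsilon^{-2},\qquad N_1=\lceil N_0/2\rceil .$$
Let $L'=\max(L,1)$, $L_H=\min(L',H)$, $\tilde g=g/L'$ and $g^H=L_H\tilde g$. Then $|g_i-g_i^H|\le(L-H)^+$, and $P(L-H)^+\le\varepsilon$ by A.2. So it suffices to treat the optimal values $\varphi^H$ corresponding to $g^H$. Put $Y=\varphi^H(F^N)-\varphi^H(F)$.

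Evaluating both objectives at a solution for $F$ gives
$$\mathsf EY^+\le l\sqrt{2H/N}\le2l\varepsilon .$$

To bound $\mathsf EY$ from below, put $b=PL_H\in[1,2]$ and $d\tilde P=L_H\,dP/b$. Dividing $v_i,A_i,r_i$ by $L'$ shows that $\tilde g_i\in\mathcal Q(p,\tau,1)$ with respect to $\tilde P$. The optimal value $\tilde\varphi$ of this bounded problem satisfies $b\tilde\varphi=\varphi^H(F)$. Take its map $\bar\lambda$ from Proposition 3, for sample size $N_1$. For finite measures $Q$ define
$$T(Q)=\inf_{x\in X}\langle\bar\lambda(x),Q\tilde g(x,\cdot)\rangle .$$
The functional $T$ is concave and positively homogeneous.

Keep each $\xi^j$ independently with probability $L_H(\xi^j)/H$. The number $M$ of kept observations is binomial with mean $bN_0$. By Chebyshev's inequality, $M<N_1$ has probability at most $4\varepsilon$. Given $M$, the kept observations are independent with law $\tilde P$. Let $\tilde P_M$ be their empirical measure (an arbitrary probability measure if $M=0$).

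Given the original sample, the mean of $(M/N_0)\tilde P_M$ is the measure $L_H\,dP_N$. Hence, by concavity,
$$\mathsf E\varphi^H(F^N)\ge\mathsf E\,T(L_H\,dP_N)\ge\mathsf E\big[(M/N_0)\,T(\tilde P_M)\big].$$
If $M\ge N_1$, then $\tilde P_M$ is the average of the empirical measures of its subsamples of size $N_1$. Since $(\tau/N_1)^{1/(p+1)}\le2\varepsilon$, concavity and Proposition 3 give
$$\mathsf E[T(\tilde P_M)\mid M]\ge\tilde\varphi-C\Lambda_N\varepsilon .$$
If $M<N_1$, then $M/N_0\le1$ and $T(\tilde P_M)\ge\tilde\varphi-2l$.

Thus $\mathsf EY\ge-C\Lambda_N\varepsilon$. The identity $\mathsf E|Y|=2\mathsf EY^+-\mathsf EY$ completes the proof. □

Consequently, for fixed $p,\tau,\alpha,l,\gamma$, the variable $N^\beta|\varphi(F^N)-\varphi(F)|$ tends to zero in probability for every $\beta<1/(p+q)$, even if $n$ and $s$ grow arbitrarily with $N$. For $p=1$ this covers every $\beta<1/2$ when $L(\xi)$ has an exponential tail. It covers every $\beta<(\alpha-1)/(2\alpha-1)$ when $L(\xi)$ has a Pareto tail of index $\alpha>1$.

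**Theorem 2.** Let A.1, A.2 and A.3 hold for problem (1). There is a randomized rule that uses the sample, $X,g_0,L,v,A$ and $p,\tau,\alpha$, but not $F$, and returns $\hat x\in X$ with
$$\mathsf E\Delta(\hat x)\le C\Lambda_N\varepsilon_N .$$

**Proof.** Thin the sample as in the preceding proof. If $M\ge N_1$, apply Proposition 4 to $\tilde g$ and the first $N_1$ kept observations. Otherwise return any point of $X$. The optimality gap $\tilde\Delta$ of the bounded problem satisfies $\mathsf E\tilde\Delta(\hat x)\le C\Lambda_N\varepsilon_N$, and $\Delta\le b\tilde\Delta+2\varepsilon_N$. □

### 3.2 Optimality of the Rate

**Theorem 3.** Let $p,\tau\ge1$, $1<\alpha\le\infty$ and $N\ge\tau$. There are a set $X$, a cost $g_0$ and finitely many distributions $F$, all satisfying A.1 and A.2 with the same $L,v,A,r$, for which the following holds. Every estimator $\hat\varphi$ and every rule $\hat x$ based on $N$ independent observations, possibly randomized, satisfy
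$$\max_F\mathsf E|\hat\varphi-\varphi(F)|\ge c\,\varepsilon_N,\qquad\max_F\mathsf E\Delta(\hat x)\ge c\,\varepsilon_N,$$
where $c>0$ is an absolute constant.

**Proof.** We first work in the unit ball of $R^n$. Let $0<\varepsilon\le1/64$, $\eta=(32\varepsilon)^q$ and $H=(32\varepsilon)^{1-q}$, and suppose that
$$N\eta+3\le n/128.\tag{10}$$
By Hoeffding's inequality and greedy selection, there is $V\subset\{\pm n^{-1/2}\}^n$ with $|V|\ge e^{n/128}$ and $\langle w,w'\rangle\le1/8$ for distinct $w,w'\in V$. Let $X$ be the convex hull of $V$. Every $x\in X$ satisfies $|x|^2\le\max_{w\in V}\langle w,x\rangle$.

With probability $1-\eta$ an ordinary scenario occurs. Its law is fixed, and its mean cost $f$ is assumed to satisfy
$$f(x)\ge-\varepsilon|x|\ \text{ on }X,\qquad f(w)=-\varepsilon\ \text{ on }V.\tag{11}$$
With probability $\eta$ a subset $I\subset V$ is observed, and the cost is
$$H\max_{w\in I}\big(\langle w,x\rangle-\tfrac18\big)^+,\tag{12}$$
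which is zero for empty $I$. Under $F_0$ the set $I$ is uniform among all subsets. Under $F_w$ it is uniform among those not containing $w$. Put $\varepsilon'=(1-\eta)\varepsilon\ge\varepsilon/2$.

The choice $x=w$ shows that $\varphi(F_w)\le-\varepsilon'$. If $\langle w',x\rangle\le1/4$ for all $w'\in V$, then $|x|\le1/2$ and the expected cost is at least $-\varepsilon'/2$. If $\langle w',x\rangle>1/4$ for some $w'$ that belongs to $I$ with probability $1/2$, then the expected cost is at least $\eta H/16-\varepsilon>0$. Therefore $\varphi(F_0)\ge-\varepsilon'/2$, and the sets
$$G_w=\{x\in X:\mathsf E_{F_w}g_0(x,\xi)<-\varepsilon'/2\}$$
are pairwise disjoint.

Let $\ell_w$ be the likelihood ratio of the whole sample under $F_w$ with respect to $F_0$. Under $F_0$ we have $\mathsf E\ell_w\ell_{w'}=1$ for $w\ne w'$. By (10), $\mathsf E\ell_w^2=(1+\eta)^N\le|V|/16$. So the average of the $\ell_w$ has variance at most $1/16$. The uniform mixture of the sample laws under the $F_w$ is thus within total variation distance $1/8$ of the sample law under $F_0$. Hence, under one of the distributions, $\hat\varphi$ errs by at least $\varepsilon'/4$ with probability at least $7/16$.

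For solutions, the Cauchy–Schwarz inequality and disjointness give
$$\frac1{|V|}\sum_w\operatorname{Prob}_{F_w}\{\hat x\in G_w\}\le\frac1{4\sqrt{|V|}}\sum_w\operatorname{Prob}_{F_0}\{\hat x\in G_w\}^{1/2}\le\frac14 .$$
So under some $F_w$ we have $\Delta(\hat x)\ge\varepsilon'/2$ with probability at least $3/4$.

Now choose $\varepsilon=\varepsilon_N/512$ and $n=\lceil\tau\varepsilon^{-p}\rceil$. Then $N\eta\le n/512$ and $n\ge512$, so (10) holds. Take the ordinary cost $-\varepsilon|x|^2$, which satisfies (11). It satisfies (3) with $v=-2\varepsilon y$ and the following choices:

- for $\delta\le\varepsilon$, $A$ is $\varepsilon$ times the identity and $r=0$, so that $\operatorname{tr}A\le2\tau\delta^{1-p}$;
- for $\delta>\varepsilon$, $A=0$ and $r=4\varepsilon$.

The cost (12) is convex. Values and slopes are bounded by a variable equal to $H$ with probability $\eta$ and to $1$ otherwise, and its $\mathcal L_\alpha$ norm is at most $2$. Shrinking $X$ by the factor $2$ and dividing the cost by $8$ gives A.1 and A.2. □

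## 4 Application to More General Problems

Throughout this section $X$ is as in A.1, and A.2 and A.3 hold.

### 4.1 Portfolio Selection with a Nonconvex Disutility

Let $c=(c_1,\dots,c_k)$ be costs that are convex and continuous in $x$, for instance portfolio losses including transaction or recourse costs. Let $G(y,z)$ be a Borel matrix whose rows are their subgradients at $y$. Let $u:R^k\to R$ be a disutility function, which may be S-shaped or bounded.

**Corollary 1.** Let $g_0(x,z)=u(c(x,z))$, $0<\nu\le1$ and $\alpha\ge1+\nu$. If

1. $|c(x,z)|$ and the Frobenius norm of $G(y,z)$ are at most $L(z)$,
2. $u$ is nondecreasing in each variable, $u(0)=0$, $|\nabla u|\le1$ and $|\nabla u(t)-\nabla u(t')|\le|t-t'|^\nu$,

then Theorems 1 and 2 hold with $\tau=1$ and $p=2/(1+\nu)$. For each $\nu$ there is one fixed $u$, with $k=1$, for which the exponent $1/(p+q)$ cannot be improved over problems with $\operatorname{diam}X\le2$ and $\|L(\xi)\|_\alpha\le6$.

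**Proof.** Convexity and monotonicity give
$$u(c(x,z))\ge u\big(c(y,z)+G(x-y)\big)\ge u(c(y,z))+\langle G^T\nabla u(c(y,z)),x-y\rangle-|G(x-y)|^{1+\nu}.$$
For $t\ge0$ we have $t^{1+\nu}\le\delta+\delta^{1-p}t^2$. Applying this to $t=|G(x-y)|/L$ yields (3) with $A=\delta^{1-p}L^{\nu-1}G^TG$ and $r=\delta L^{1+\nu}$. Since $PL^{1+\nu}\le1$, A.1 holds.

For the last statement, let $u'(t)=\frac12-\frac14\operatorname{sgn}(t)\min(|t|,1)^\nu$ and use the proof of Theorem 3. In an ordinary scenario let $c=\pm x_j$, with a uniformly chosen sign and index. The mean cost is
$$f(x)=-\frac1{4(1+\nu)n}\sum_j|x_j|^{1+\nu},$$
which satisfies (11) with $\varepsilon=n^{-1/p}/(4(1+\nu))$. In the other scenarios let $c$ be $1$ plus four times (12). Then $u(c)$ is (12) plus a constant. The choice $n=\lceil C'N^{p/(p+q)}\rceil$, with $C'$ large enough depending on $\alpha$, ensures (10) and $\varepsilon\le1/64$. It also makes $\varepsilon$ of order $N^{-1/(p+q)}$. □

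For convex costs, solutions can be estimated with the exponent $1/\max(2,q)$ [16]. Thus a nonconvex disutility with a Lipschitz gradient costs at most a logarithm when $L$ is bounded. For every finite $\alpha\ge2$ it can lower the exponent from $1/2$ to $1/(1+q)$.

### 4.2 Nonlinear Dependence on the Probability Measure

For $h=(h_1,\dots,h_{m_1})$, consider the composite problem posed in [11]:

Find
$$\varphi^1(F)=\min\{\mathsf E_F\,g^1(x,\xi,\mathsf E_Fh(x,\xi))\mid x\in X\}.\tag{13}$$

**Corollary 2.** Let $0<\gamma\le1$. If

1. each $h_i$ belongs to $\mathcal Q(p,\tau,L)$, and so does $g^1$ as a function of $(x,y)\in X\times[-2,2]^{m_1}$,
2. $\gamma t\le g^1(x,z,y+te_i)-g^1(x,z,y)\le t$ for all $x,z,i$, all $y\in R^{m_1}$ and all $t\ge0$,

then $\mathsf E|\varphi^1(F^N)-\varphi^1(F)|\le C\Lambda_N\varepsilon_N$, where $C$ depends only on $p,m_1,\gamma$.

**Proof.** For $Q=P$ or $Q=P_N$ put
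$$J(x,y)=Qg^1(x,\cdot,y)+\sum_i\max_{\lambda_i\in[\gamma,1]}\lambda_i\big(Qh_i(x,\cdot)-y_i\big).$$
By assumption 2, $J(x,\cdot)$ is minimal at $y=Qh(x,\cdot)$, where it equals the objective of (13). It is also $1$-Lipschitz in each $y_i$.

Restricting $y$ to $[-2,2]^{m_1}$ therefore changes the minimum by at most $m_1(QL-2)^+$. This is zero for $Q=P$. For $Q=P_N$, truncation at the level $H$ of Theorem 1 bounds its mean by $m_1\mathsf E|(P_N-P)L|\le3m_1\varepsilon_N$.

After scaling by constants depending on $m_1$, the restricted problem is of the form (4) with $\Gamma=\{1\}\times[\gamma,1]^{m_1}$. Theorem 1 applies. □

As an example, take the mean–deviation objective $\mathsf E_Fc+\mathsf E_Fd(c-\mathsf E_Fc)$, with a scalar convex cost $c$ as in Corollary 1 and $\alpha\ge2$. Let $d(0)=0$, let $d'$ be Lipschitz, and let $|d'|\le\frac12-\gamma$. The function $d$ need not be convex. Put $h=c$ and $g^1=\frac12(c+y)+d(c-y)$. Up to a constant factor, the proof of Corollary 1 verifies assumption 1 with $p=\tau=1$.

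### 4.3 Recourse with Decision-Dependent Prices

Let $Y$ be a compact convex set contained in a ball of radius $R$ about the origin, and put
$$\Psi(x,t,z)=\min\{\langle d(z)+t,w\rangle\mid Ww=h(z)-T(z)x,\ w\in Y\}.$$
Let $g_0(x,z)=\Psi(x,M(z)x,z)$, so that the decision affects both the right-hand side and the prices. This cost is in general nonconvex.

Assume that $g_0$ is finite and continuous in $x$. Assume also that $|g_0|$, a Borel choice of subgradients of the convex functions $\Psi(\cdot,t,z)$, and $R$ times the Frobenius norm of $M(z)$ are bounded by $L(z)$. Since $\Psi$ is $R$-Lipschitz in $t$,
$$g_0(x,z)\ge\Psi(x,My,z)-R|M(x-y)|\ge g_0(y,z)+\langle v,x-y\rangle-\frac{R^2}{L\delta}|M(x-y)|^2-L\delta .$$
Hence Theorems 1 and 2 apply with $p=2$ and $\tau=1$. The rate is $N^{-1/(2+q)}$, whatever the numbers of variables and constraints.

### 4.4 Multiobjective Problems

Weighted sums can miss efficient points of a nonconvex problem [6]. Let $t^0$ be a reference vector, and put $t_i(x)=\mathsf E_Fg_i(x,\xi)-t_i^0$. The augmented Chebyshev objective
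$$(1-\gamma)\max_it_i(x)+\gamma\sum_it_i(x)$$
has the form (4). If $t^0$ is the objective vector of a properly efficient point (one with bounded trade-offs), then that point minimizes this objective for small $\gamma>0$. When the functions $g_i-t_i^0$ satisfy A.1, Theorem 1 bounds the error of the empirical value of each such scalarization. The constant depends on $p$, $l$ and $\gamma$.

## 5 Conclusion

For costs with global quadratic minorants, the sample size is governed by the mean trace of the minorants and by the moment order. Under A.1–A.3, the worst-case number of observations needed for accuracy $\varepsilon$ in problem (1) is of order $\tau\varepsilon^{-(p+q)}$, for both values and solutions. The ordinary empirical optimal value attains this order.

The upper and lower bounds agree up to constants for $p>1$. For $p=1$ the error bounds differ by a factor $\log N$, and we have not closed this gap. The rule of Theorem 2 examines exponentially many candidates, so it settles the number of observations and not the computing time. Dependent samples and multistage problems are not treated here.
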